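\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The sharp threshold for quantum tomography\\ from random full-rank observables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Voroninski \cite{V} showed that PhaseLift \cite{CSV} recovers a fixed pure state, with high probability, from its outcome distributions in $O(1)$ independent Haar distributed bases. We describe the problem for states of any rank. Let $\F=\R$ and $\beta=1$, or $\F=\mathbb C$ and $\beta=2$; in the real case, unitary means orthogonal. For an $n\times n$ unitary matrix $U$ with columns $u_i$, put $\cA_U(X)=(u_i^*Xu_i)_{i=1}^n$. Given independent Haar matrices $U_1,\dots,U_r$, let $\cA=(\cA_{U_1},\dots,\cA_{U_r})$. To recover $X_0\succeq0$, PhaseLift solves
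\begin{equation}\label{eq:PL}
\begin{array}{ll}
\text{minimize}&\quad\tr(X)\\
\text{subject to}&\quad\cA(X)=\cA(X_0),\quad X\succeq0 .
\end{array}
\end{equation}
A basis measures the trace, so the program succeeds exactly when $X_0$ is its only feasible point. The closing remarks of \cite{V} predict success with $O(k)$ bases when $X_0$ has rank $k$.

For independent Gaussian measurement vectors, the corresponding order $O(kn)$ is known \cite{CL,KRT,KKRT}. Low-rank recovery from random bases was studied further by Kueng \cite{Ku}, and numerically by Baldwin, Deutsch and Kalev \cite{BDK}. These works do not locate the threshold. Sharp thresholds are known for measurement operators with Gaussian entries \cite{ALMT,OH}, and more generally with independent entries \cite{OT}. For independent real rank-one measurements, Abbasi, Salehi and Hassibi \cite{ASH} give the value $3kn$, and Erba et al.\ \cite{ETZK} study ranks proportional to $n$. The related ellipsoid fitting threshold was obtained in approximate form in \cite{BM} and exactly in \cite{MW,CPTX}. All of these sharp results concern independent measurements, whereas the $n$ measurements in a basis are dependent.

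In this paper we find the threshold for Haar bases whenever the rank tends to infinity, however slowly or quickly compared with $n$. Let $\mu_{\rm sc}$ be the semicircle law on $[-2,2]$, and define
\[
\Gamma(\kappa)=2-\kappa+(1-\kappa)\min_{s\in\R}\Big\{s^2+\frac{1-\kappa}{\kappa}\int(x-s)_+^2\,d\mu_{\rm sc}(x)\Big\},
\qquad r_*=\frac{\beta k}{2}\,\Gamma(k/n).
\]
The function $\Gamma$ is continuous on $(0,1]$, with $1\le\Gamma\le6$, $\Gamma(0+)=6$ and $\Gamma(1)=1$. Our main result is the following.

\begin{theorem}\label{thm:main}
For each $\eps\in(0,1)$ there is a constant $C_\eps$ such that, for all $1\le k\le n$ and every fixed $X_0\succeq0$ of rank $k$:
\begin{itemize}
\item[(a)] If $r\ge(1+\eps)r_*+C_\eps$, then with probability at least $1-C_\eps e^{-n/C_\eps}$, the matrix $X_0$ is the only feasible point of \eqref{eq:PL}.
\item[(b)] If $1\le r\le(1-\eps)r_*-C_\eps$, then with probability at least $1-C_\eps/n$, the program \eqref{eq:PL} has a positive definite minimizer different from $X_0$.
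\end{itemize}
\end{theorem}

In particular, if $k\to\infty$ and $k/n\to0$, then $(6+o(1))k$ complex bases, or $(3+o(1))k$ real bases, are necessary and sufficient. The case $k=1$ of (a) is the theorem of \cite{V}, with a failure probability that is exponentially small in $n$. For bounded $k$ we do not determine the exact number of bases.

The curve $\Gamma$ is the one that governs Gaussian measurement operators. Its appearance here is a case of a general phenomenon. Let $\cH$ be the space of traceless Hermitian matrices over $\F$, of dimension $N=(n-1)(1+\beta n/2)$, and let $G$ be a standard Gaussian element of $\cH$. For a closed convex cone $\cK\subset\cH$ with metric projection $\Pi_\cK$, write
\[
F_\cK(X)=\|\Pi_\cK X\|_F^2,\qquad \delta(\cK)=\E F_\cK(G).
\]
The number $\delta(\cK)$ is the statistical dimension of Amelunxen, Lotz, McCoy and Tropp \cite{ALMT}. We prove a counterpart of their kinematic theorem for random bases.

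\begin{theorem}\label{thm:cone}
Let $\cK\subset\cH$ be any closed convex cone and let $\eps\in(0,1)$.
\begin{itemize}
\item[(a)] If $rn\ge(1+\eps)\delta(\cK)+C_\eps n$, then $\cK\cap\ker\cA=\{0\}$ with probability at least $1-C_\eps e^{-n/C_\eps}$.
\item[(b)] If $rn\le(1-\eps)\delta(\cK)-C_\eps n\log^{16}n$, then $\cK\cap\ker\cA\ne\{0\}$ with probability at least $1-C_\eps/n$.
\end{itemize}
\end{theorem}

Some power of $\log n$ is necessary in Theorem \ref{thm:cone}(b); see Section \ref{sec:disc}. Removing it in Theorem \ref{thm:main} uses the structure of the semidefinite cone.

Both theorems come from showing that each new basis lowers the statistical dimension by about $n$. To state this, write $|x|_p$ for the $\ell_p$ norm of a vector, $|x|=|x|_2$, and $\|x\|_{L^p}$ for the same norm with the sum replaced by an average. A vector is \emph{centered} if its entries sum to zero, and $x_\circ$ is the orthogonal projection of $x$ onto the centered vectors. Put
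\[
y^U=\cA_U^*(y)=\sum_iy_iu_iu_i^* .
\]
Call $F:\cH\to[0,\infty)$ \emph{admissible} if it is convex and positively homogeneous of degree two, and $F-\|\cdot\|_F^2$ is concave. Such a function has a Lipschitz gradient, with $0\preceq\nabla^2F\preceq2$ almost everywhere. Set $\delta(F)=\E F(G)\le N$, and for $\alpha\ge0$ define
\[
F_{U,\alpha}(X)=\inf_{y\text{ centered}}\big\{F(X+y^U)+\alpha\|y\|_{L^{4/3}}^2\big\}.
\]
This is again admissible, since partial minimization preserves convexity and an infimum of concave functions is concave. The function $F_\cK$ is the squared distance to the polar cone. Hence it is admissible, and
\begin{equation}\label{eq:polar}
(F_\cK)_{U,0}=F_{\cK\cap\ker\cA_U}.
\end{equation}

\begin{lemma}\label{lem:step}
Let $F$ be admissible, let $\delta=\delta(F)$, and let $U$ be Haar distributed.

1) If $F=F_\cK$ for a cone $\cK$ and $\delta\ge C_\eps n$, then with probability at least $1-C_\eps e^{-n/C_\eps}$,
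\[
\delta(F_{U,0})\le\delta-(1-\eps)n .
\]

2) Suppose that $C_\eps\le\ell\le\log n$ and $\delta\ge\ell^{16}n$, and that either $\ell=\log n$ or $\alpha\ge4e^{-2\ell}\delta/n$. Then with probability at least $1-C_\eps n^{-4}$,
\[
\delta(F_{U,\alpha})\ge\delta-(1+\eps)n .
\]
\end{lemma}

Section \ref{sec:rip} gives an RIP-1 lower bound, which disposes of cones of statistical dimension $O(n)$. Section \ref{sec:dual} proves part 1) of the lemma and part (a) of both theorems. Section \ref{sec:converse} proves the remaining parts.

Throughout, $c,C$ are positive absolute constants and $c_\eps,C_\eps$ depend only on $\eps$. In the proofs we take $1/\eps$ to be a large integer and allow $C\eps$ in place of $\eps$ in conclusions. We assume that $n$ is large in terms of $\eps$, since otherwise the statements are empty. Note that $n^2/2\le N\le n^2$. The operator norm is $\|\cdot\|$.

\section{A restricted isometry bound of type 1}\label{sec:rip}

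We use Haar concentration in the following form \cite[Theorem 5.17]{Me}. If $f(U_1,\dots,U_r)$ is $L$-Lipschitz for the $\ell_2$ sum of the Frobenius metrics, then
\begin{equation}\label{eq:conc}
\Prob(|f-\E f|>t)\le Ce^{-cnt^2/L^2}.
\end{equation}
In the real case this is a statement about the special orthogonal group. That suffices, because our functions are unchanged when a column changes sign. The bound also holds conditionally on at most $n/2$ columns, the others being a Haar basis of the orthogonal complement. For $f\ge0$ one may replace $\E f$ by $(\E f^2)^{1/2}$, here and in Gaussian concentration.

\begin{lemma}\label{lem:diag}
Let $B\in\cH$ with $\|B\|_F\le2$, and put $v=\sqrt N\cA_U(B)$.
\begin{itemize}
\item[(i)] $\E v_i^2=(1-1/n)\|B\|_F^2$ and $\Prob(|v_i|>t)\le Ce^{-ct}$.
\item[(ii)] If $f$ is $L$-Lipschitz, then $\Prob\big(|\frac1n\sum_if(v_i)-\E f(v_1)|>t\big)\le Ce^{-cnt^2/L^2}$.
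\item[(iii)] If $1\le\ell\le\log n$ and $C\ell\le T\le\log^5n$, then with probability at least $1-Cn^{-cT/\ell}$,
\[
|\ip vp|\le T|p|_1+e^{-2\ell}n\|p\|_{L^{4/3}}\qquad\text{for all }p\in\R^n .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $u_i=g/|g|$ with $g$ standard Gaussian in $\F^n$. The two factors in $g^*Bg=|g|^2\,u_i^*Bu_i$ are independent. Comparing moments gives $\E(u_i^*Bu_i)^2=\|B\|_F^2/(n(1+\beta n/2))$ and $(\E|u_i^*Bu_i|^j)^{1/j}\le Cj/n$ for $j\ge1$. This proves (i). By Cauchy--Schwarz,
\begin{equation}\label{eq:lip}
|\cA_U(B)-\cA_{U'}(B)|_1\le\sum_i|u_i-u_i'|\,(|Bu_i|+|Bu_i'|)\le2\|B\|_F\|U-U'\|_F ,
\end{equation}
so (ii) follows from \eqref{eq:conc}.

For (iii), by H\"older's inequality it is enough to show $\|(|v|-T)_+\|_{L^4}^4\le e^{-8\ell}$. Put $T_1=T\log n/(20\ell)$. By (i), $|v|_\infty\le T_1$ with the required probability. If $\ell\ge\frac1{20}\log n$, then $T_1\le T$ and we are done. Otherwise apply (ii) to $f(x)=(\min(|x|,T_1)-T)_+^4$ with $t=\frac12e^{-8\ell}\ge\frac12n^{-2/5}$. We have $\E f(v_1)\le t$ by (i), and the failure probability is at most $C\exp(-cn^{1/5}/\log^{36}n)\le Cn^{-T/\ell}$.
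\end{proof}

For a bounded set $\mathcal S\subset\cH$, let $w(\mathcal S)=\E\sup_{H\in\mathcal S}\ip GH$. We recall two facts \cite[Chapters 7 and 8]{Ve}. By Sudakov's inequality, $\mathcal S$ has an $\eta$-net of size at most $\exp(Cw(\mathcal S)^2/\eta^2)$. By Talagrand's comparison theorem, a centered process on $\mathcal S$ whose increments have subgaussian norm at most $K\|H-H'\|_F$ has expected supremum at most $CKw(\mathcal S)$.

\begin{lemma}\label{lem:rip}
Let $\mathcal S$ be a nonempty subset of the unit sphere of $\cH$, and let $r\ge C(1+w(\mathcal S)^2/n)$. With probability at least $1-Ce^{-crn}$, we have $r^{-1}|\cA(H)|_1\ge c$ for all $H\in\mathcal S$.
\end{lemma}

\begin{proof}
The second and fourth moment bounds in Lemma \ref{lem:diag}(i) give $\E|\cA_U(H)|_1\ge4c_0$ for unit $H$, with $c_0>0$ absolute. By \eqref{eq:lip} and \eqref{eq:conc}, a fixed $H$ satisfies $r^{-1}|\cA(H)|_1\ge2c_0$ except with probability $Ce^{-crn}$. For a constant $\eta$ chosen below, Sudakov's inequality and the hypothesis on $r$ extend this to all points of an $\eta$-net.

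Let $\mathcal D$ consist of the differences of elements of $\mathcal S$ that have norm at most $\eta$. Then
\[
\sup_{B\in\mathcal D}|\cA(B)|_1=\max_{s\in\{\pm1\}^{rn}}h_s,\qquad h_s=\sup_{B\in\mathcal D}\ip{s}{\cA(B)} .
\]
For fixed $s$, the process $\ip s{\cA(B)}$ is centered. By \eqref{eq:lip} and \eqref{eq:conc}, its increments have subgaussian norm at most $C\sqrt{r/n}\,\|B-B'\|_F$. Hence $\E h_s\le Cw(\mathcal S)\sqrt{r/n}$. Also $h_s$ is $2\eta\sqrt r$-Lipschitz. A union bound gives $\max_sh_s\le Cw(\mathcal S)\sqrt{r/n}+C\eta r$ except with probability $Ce^{-rn}$. This is at most $c_0r$ if $\eta$ is small and the constant in the hypothesis is large.
\end{proof}

\subsection{Implications for uniform recovery}

The lemma already gives the uniform and stable version anticipated in \cite{V}, with an unspecified constant.

\begin{corollary}\label{cor:unif}
If $r\ge Ck$, then with probability at least $1-Ce^{-crn}$, all density matrices $X,X_0$ with $\operatorname{rank}X_0\le k$ satisfy $\|X-X_0\|_F\le Cr^{-1}|\cA(X-X_0)|_1$.
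\end{corollary}

\begin{proof}
The matrix $H=X-X_0$ is traceless and has at most $k$ negative eigenvalues, so its trace norm is at most $2\sqrt k\|H\|_F$. The unit matrices with this property form a set of width at most $2\sqrt k\,\E\|G\|\le C\sqrt{kn}$.
\end{proof}

\section{Dual certification}\label{sec:dual}

\subsection{Moments on a unitary orbit}

We first show that an admissible function responds to the perturbation $y^U$ as it would to Gaussian noise of the same variance. The proof combines the Stein identity for eigenfunctions of a Laplacian, as in \cite{Me2}, with Schwinger--Dyson equations for a tilted Haar measure, as in \cite{CGM}.

\begin{lemma}\label{lem:resp}
Let $F$ be admissible with $\delta=\delta(F)\ge1$. Let $y$ be centered, with $\zeta:=|y|_\infty/\sqrt n+1/n\le c$. If $U$ is independent of $G$, then
\[
\E F(G+y^U)-\delta=(1+O(\zeta))\,\delta\,|y|^2/N .
\]
\end{lemma}

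\begin{proof}
Put $Y=y^U$, $m_2=|y|^2/n$ and $\sigma^2=|y|^2/N\le2\zeta^2$. Let $(J_a)$ be an orthonormal basis of the skew-Hermitian matrices over $\F$. Let $\partial_af(Y)$ be the derivative of $f(e^{sJ_a}Ye^{-sJ_a})$ at $s=0$, and let $\cL=\sum_a\partial_a^2$. Invariance of Haar measure gives $\E\partial_af=0$. Fix a unit matrix $B\in\cH$. The identity
\[
\sum_aJ_aQJ_a=-\tfrac\beta2\tr(Q)I+(1-\tfrac\beta2)Q^{\mathsf T}
\]
and the product rule give $\cL Y=-\beta nY$ and
\begin{align}
\cL Y^2&=-\beta n(Y^2-m_2I),\label{eq:L1}\\
\cL\ip BY^2&=-2\beta n\ip BY^2+2\|[Y,B]\|_F^2,\label{eq:L2}\\
\cL\tr(BYBY)&=-2\beta n\tr(BYBY)-2\beta\ip BY^2+(2-\beta)\|[Y,B]\|_F^2 .\label{eq:L3}
\end{align}
Define a positive semidefinite operator on $\cH$ by $\tau=(\beta n)^{-1}\sum_a[J_a,Y]\otimes[J_a,Y]$. Its quadratic form is $\ip B{\tau B}=\|[Y,B]\|_F^2/(\beta n)$. Integrating by parts in $\cL Y=-\beta nY$, we find
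\begin{equation}\label{eq:stein}
\E\ip Y{\Phi(Y)}=\E\tr(\tau\,D\Phi(Y))
\end{equation}
for smooth $\Phi:\cH\to\cH$. In particular $\tr\tau$, which is constant on the orbit, equals $N\sigma^2$.

Let $X=G+tY$ with $0\le t\le1$, and write $\E'$ for expectation given $X$. We claim that on the event $\|X\|\le C\sqrt n$,
\begin{equation}\label{eq:post}
\E'\ip B{\tau B}=(1+O(\zeta))\sigma^2\qquad\text{for all unit }B\in\cH .
\end{equation}
The conditional law of $Y$ has density proportional to $e^{t\ip XY}$ with respect to its original law. Integration by parts therefore gives $\E'\cL f=-\E'\dot f$, where $\dot f$ is the derivative of $f$ in the direction
\[
\dot Y=t[[X,Y],Y]=t(XY^2-2YXY+Y^2X).
\]
Put $\omega=\|X\|\,|y|_\infty/n\le C\zeta$ and $\rho=\|\E'Y^2\|$. By Cauchy--Schwarz, $\|\E'YQY\|\le\rho\sup\|Q\|$ for any random matrix $Q$. Also $\E'\|YB\|_F^2\le\rho$, so $\E'\|[Y,B]\|_F^2\le4\rho$.

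For $f=Y^2$ we have $\dot f=t(XY^3-YXY^2-Y^2XY+Y^3X)$, so $\|\E'\dot f\|\le4\omega n\rho$. By \eqref{eq:L1},
\[
\|\E'Y^2-m_2I\|\le4\omega\rho,\qquad\text{and hence}\quad\rho\le2m_2 .
\]
For $f=\ip BY^2$ we have $|\dot f|\le2\|Y\|_F\|\dot Y\|_F\le8\omega n^2m_2$. By \eqref{eq:L2},
\[
\E'\ip BY^2\le4\rho/n+4\omega nm_2 .
\]
For $f=\tr(BYBY)$ we have
\[
\dot f=2t\tr\big(YB\cdot XY\cdot YB-2\,BY\cdot XY\cdot BY+BY\cdot YX\cdot BY\big),
\]
so $\E'|\dot f|\le8\omega n\rho$. By \eqref{eq:L3} and the previous bound, $|\E'\tr(BYBY)|\le C\zeta m_2$. Since $\|[Y,B]\|_F^2=2\tr(B^2Y^2)-2\tr(BYBY)$, its conditional mean is $2m_2(1+O(\zeta))$. This proves \eqref{eq:post}.

Now put $\phi(t)=\E F(X)$ and $d(t)=\E\tr\nabla^2F(X)$. Apply \eqref{eq:stein} to the smooth map $\Phi(Y)=\E_G\nabla F(G+tY)$. Since $0\preceq\nabla^2F\preceq2$ and $\Prob(\|X\|>C\sqrt n)\le e^{-n}$, conditioning on $X$ gives
\begin{equation}\label{eq:ode}
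0\le\phi'(t)=t\,\E\tr(\tau\nabla^2F(X))=t\sigma^2\big[(1+O(\zeta))d(t)+O(Ne^{-n})\big].
\end{equation}
Homogeneity and Gaussian integration by parts give
\[
2\phi(t)=\E\ip X{\nabla F(X)}=d(t)+t\phi'(t).
\]
Thus $d\le2\phi$ and $\phi'\le C\zeta^2\phi$, so $\phi=\delta(1+O(\zeta^2))$ and $d=2\delta(1+O(\zeta^2))$ on $[0,1]$. Substituting in \eqref{eq:ode} and integrating proves the lemma.
\end{proof}

\subsection{The effect of one basis}\label{sec:setup}

This subsection sets up both parts of Lemma \ref{lem:step}. We will use the elementary fact that a nonnegative function $f$ with $2$-Lipschitz gradient satisfies
\begin{equation}\label{eq:self}
\|\nabla f\|^2\le4f,\qquad\text{so that $\sqrt f$ is $1$-Lipschitz.}
\end{equation}
Indeed, $0\le f(X-\frac12\nabla f(X))\le f(X)-\frac14\|\nabla f(X)\|^2$. This applies in particular to a nonnegative difference of two functions whose Hessians lie between $0$ and $2$.

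Extend $F$ to all Hermitian matrices by $F(X+tI)=F(X)$. Put
\[
\theta=\sqrt{N/\delta},\qquad\gamma=\sqrt{n/\delta},
\]
so that $\theta\le\gamma\sqrt n$. For a given $G$, define
\[
\Psi(Z)=F(G+\theta Z)-F(G)-\theta\ip{\nabla F(G)}Z,\qquad\psi(z)=\E_U\Psi(z^U).
\]
The function $\Psi$ is convex and nonnegative, $\Psi(0)=0$, and $\|\nabla\Psi\|_F\le2\theta\sqrt\Psi$ by \eqref{eq:self}. Hence $\sqrt\Psi$ is $\theta$-Lipschitz. As $U\mapsto z^U$ is $2|z|_\infty$-Lipschitz, \eqref{eq:conc} gives
\begin{equation}\label{eq:Psiconc}
\Prob_U\Big(\big|\sqrt{\Psi(z^U)}-\sqrt{\psi(z)}\big|>t\Big)\le Ce^{-ct^2/(\gamma L)^2}\qquad\text{if }|z|_\infty\le L .
\end{equation}
Let $B=-\nabla F(G)/(2\sqrt\delta)$ and $v=\sqrt N\cA_U(B)$. Then $v$ is centered and $\|B\|_F^2\le F(G)/\delta$, with equality if $F=F_\cK$. Define the concave function
\[
q(x)=F(G)-F(G+\theta x^U)=2\ip vx-\Psi(x^U).
\]
We have $q(x)=q(x_\circ)$, and
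\begin{equation}\label{eq:Delta}
\Delta:=F(G)-F_{U,\alpha}(G)=\sup_{x\text{ centered}}\big\{q(x)-\alpha\theta^2\|x\|_{L^{4/3}}^2\big\}.
\end{equation}

Put $\eta=\eps^2$ and $\Lambda_L=(\eta\mathbb Z\cap[-L,L])^n$, where $L$ is a positive integer with $\gamma L\le c\eps$. Call $G$ \emph{good} if $|F(G)/\delta-1|\le\eps$ and
\begin{equation}\label{eq:good}
\big|\psi(z)-|z_\circ|^2\big|\le\eps|z_\circ|^2+A_0\quad\text{for all }z\in\Lambda_L,\qquad A_0=C_\eps L\log n .
\end{equation}
We check that $G$ is good with probability at least $0.9$. The first condition follows from Gaussian concentration of $\sqrt F$. For the second, note that $\psi(z)=\E_UF(G+\theta z^U)-F(G)$. Lemma \ref{lem:resp} gives $\E_G\psi(z)=(1+O(\gamma L+1/n))|z_\circ|^2$, and $\sqrt{\psi(z)}$ is $1$-Lipschitz in $G$ by \eqref{eq:self}. Moreover $\psi$ is invariant under permutations, and $\Lambda_L$ has at most $(n+1)^{2L/\eta+1}$ permutation classes. So, with probability at least $0.95$, every $\sqrt{\psi(z)}$ is within $C\sqrt{(L/\eta)\log n}$ of $\sqrt{\E_G\psi(z)}$. This implies \eqref{eq:good}.

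To prove Lemma \ref{lem:step} it now suffices to bound $\Delta$ for each fixed good $G$. Indeed, suppose that a bound on $\Delta$ fails with $U$-probability at most $p$ for every good $G$. By Markov's inequality, outside a set of $U$ of probability $4p$, the bound holds with $G$-probability greater than $1/2$. It then holds for the median of $\Delta$. By \eqref{eq:self}, $\sqrt\Delta$ is $1$-Lipschitz in $G$, so its median is within $C$ of $\sqrt{\E_G\Delta}=\sqrt{\delta(F)-\delta(F_{U,\alpha})}$.

\subsection{Dual certificates}

\begin{proof}[Proof of Lemma \ref{lem:step}, part 1)]
We exhibit a vector $z$ for which $q(z)$ is large. As in \cite{CL,V}, it is obtained by truncation. Using Lemma \ref{lem:diag}(i), choose $L=L(\eps)$ so that $\E_U(|v_i|-L)_+^2\le\eps$ whenever $\|B\|_F\le2$. Fix a good $G$. The function $h(t)=t^2-(|t|-L)_+^2$ is $2L$-Lipschitz, so
\[
\Big|\sum_ih(v_i)-n\Big|\le4\eps n
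\]
except with probability $Ce^{-c_\eps n}$. If $\gamma$ is small in terms of $\eps$, then \eqref{eq:Psiconc} and a union bound show that, except with probability $Ce^{-n}$,
\[
\sqrt{\Psi(z^U)}\le\sqrt{\psi(z)}+\eps\sqrt n\qquad\text{for all }z\in\Lambda_L .
\]
Obtain $z\in\Lambda_L$ by truncating $v$ to $[-L,L]$ and rounding toward zero. Then $z_i^2\le h(v_i)$ and $2v_iz_i-z_i^2\ge h(v_i)-\eta^2$. In particular $|z|^2\le2n$, so $\Psi(z^U)\le|z|^2+C\eps n$ by \eqref{eq:good}. Therefore
\[
\Delta\ge q(z)\ge\sum_ih(v_i)-C\eps n\ge(1-C\eps)n .\qedhere
\]
\end{proof}

\subsection{Recovery above the threshold}

\begin{proof}[Proof of Theorem \ref{thm:cone}(a)]
Intersect $\cK$ with the kernels of the $\cA_{U_j}$ one at a time, and apply part 1) of Lemma \ref{lem:step} conditionally at each step. By \eqref{eq:polar}, the statistical dimension falls by at least $(1-\eps)n$ at each step until it is below $C_\eps n$. Thus $\lceil\delta(\cK)/((1-\eps)n)\rceil\le2n$ bases leave a cone of statistical dimension at most $C_\eps n$, except with probability $2nC_\eps e^{-n/C_\eps}$. If this cone is nonzero, its unit vectors form a set of squared width at most $C_\eps n$. Lemma \ref{lem:rip}, applied to a number of further bases depending only on $\eps$, finishes the proof.
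\end{proof}

Let $V$ be the range of $X_0$, and let $H_\perp$ denote the compression of $H$ to $V^\perp$. Put
\[
\cK_V=\{H\in\cH:H_\perp\succeq0\}.
\]
If $X$ is feasible in \eqref{eq:PL}, then $X-X_0\in\cK_V\cap\ker\cA$. So Theorem \ref{thm:main}(a) follows from Theorem \ref{thm:cone}(a) and the next computation, which is of a standard kind \cite{OH,ALMT}.

\begin{lemma}\label{lem:sdim}
As $n\to\infty$, $\delta(\cK_V)=(1+o(1))\,nr_*$ uniformly in $1\le k\le n$.
\end{lemma}

\begin{proof}
By passing to subsequences, assume $k/n\to\kappa\in[0,1]$. If $\kappa=1$, the claim holds because $\cK_V$ contains all traceless Hermitian matrices supported on $V$. Let $\kappa<1$.

In the space of all Hermitian matrices, the polar of $\cK_V$ is $\{tI-Q:Q\succeq0,\ QV=0\}$. Adding a multiple of $I$ to $G$ does not change its projection onto $\cK_V$, so we may take $G$ standard Gaussian in this larger space. In blocks with respect to $V\oplus V^\perp$,
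\[
\|\Pi_{\cK_V}G\|_F^2=2\|G_{12}\|_F^2+\min_t\big\{\|G_{11}-tI\|_F^2+\|(G_{22}-tI)_+\|_F^2\big\}.
\]
Substitute $t=s\sqrt{\beta(n-k)/2}$, and let $\mu_n$ be the spectral distribution of $G_{22}/\sqrt{\beta(n-k)/2}$. After division by $\beta kn/2$, the right side is
\[
2-\kappa+o(1)+\Big(1-\frac kn\Big)\min_s\Big\{s^2+o(1)s+\frac{n-k}{k}\int(x-s)_+^2\,d\mu_n(x)\Big\},
\]
where the errors tend to zero in probability. The measure $\mu_n$ converges to $\mu_{\rm sc}$, and the endpoints of its support converge to $\pm2$. For $\kappa>0$ the expression therefore tends to $\Gamma(\kappa)$. For $\kappa=0$ the minimum tends to $4$: the integral vanishes when $s$ is the upper endpoint, and it is bounded below on $s\le s_0$ for each $s_0<2$. The limit is then $6=\Gamma(0+)$. Since $\|\Pi_{\cK_V}G\|_F$ is $1$-Lipschitz and $kn\to\infty$, the means converge as well.
\end{proof}

\section{Nonexistence of dual certificates}\label{sec:converse}

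For part 2) of Lemma \ref{lem:step} we must bound the supremum in \eqref{eq:Delta}. Concentration is too weak for vectors with very large entries, so we treat those entries separately. Misiakiewicz and Wen \cite{MW} also split a dual vector in this way, and handle its large entries through a Gram matrix. Here we use convexity and a coupling of two bases.

In the next two subsections, $\ell$ is large in terms of $\eps$, and $\gamma\le\ell^{-8}$. Set
\[
M=\lceil\ell^3\rceil,\qquad L=2M/\eps,\qquad A=A_0+ne^{-10\ell},\qquad\nu(x)=|x|_1+e^{-\ell}n\|x\|_{L^{4/3}} .
\]
Then $\gamma L\le C_\eps\ell^{-5}$ and $\log n\le A\le\eps n$. Fix a good $G$. Write $x=x'+x''$, where $x'$ keeps the entries of modulus at most $M$, and abbreviate $(x')_\circ$ to $x'_\circ$.

\subsection{Behavior of the small entries}

The following lemma says that the large entries cannot cancel the cost of the small ones.

\begin{lemma}\label{lem:small}
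With probability at least $1-Cn^{-4}$, every $x\in\R^n$ with $|x|_1\le10n$ satisfies
\[
\Psi(x^U)\ge|x'_\circ|^2-C\eps\big(|x'|^2+\nu(x)\big)-CA .
\]
\end{lemma}

\begin{proof}
Consider pairs $(S,z)$, where $S\subset\{1,\dots,n\}$ has size at most $\eps^2n$ and $z\in\Lambda_L$ vanishes on $S$. Put $Q=|z|^2+|S|+A$. Call an event attached to such a pair \emph{negligible} if its probability is at most $C\exp(-c_\eps\ell^{10}Q)$. The sum of these bounds over all pairs is at most
\[
Ce^{-c_\eps\ell^{10}A}\Big(1+(2L/\eta+1)e^{-c_\eps\ell^{10}\eta^2}\Big)^n\le C\exp\big(-c_\eps\ell^{10}A+ne^{-10\ell}\big)\le Cn^{-4}.
\]
We may therefore discard a bounded number of negligible events for every pair. A deviation of size $\eps\sqrt Q$ in \eqref{eq:Psiconc} is negligible. We will also use that $\sqrt a\ge\sqrt b-\eps\sqrt Q$ implies $a\ge(1-\eps)b-\eps Q$.

\emph{Step 1: upper bounds.} By \eqref{eq:good} and \eqref{eq:Psiconc}, we may assume that $\psi(z)$ and $\Psi(z^U)$ are at most $C(|z|^2+A)$ for all $z\in\Lambda_L$. Any $p\in[-L,L]^n$ is the mean of a random rounding $z\in\Lambda_L$ with $\E|z|^2\le|p|^2+\eta|p|_1$. By convexity,
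\begin{equation}\label{eq:upper}
\max\{\psi(p),\Psi(p^U)\}\le C(|p|^2+\eta|p|_1+A)\qquad\text{for all }p\in[-L,L]^n .
\end{equation}
The bound on $\psi$ uses only that $G$ is good.

\emph{Step 2: an independent basis.} Define
\[
\Psi_S(Z)=\inf_{\operatorname{supp}p\subset S}\big\{\Psi(Z+p^U)+\eps\nu(p)\big\}.
\]
This function depends on $U$ only through $u_S=(u_i)_{i\in S}$. It is convex, it satisfies $0\le\Psi_S\le\Psi$, and $\sqrt{\Psi_S}$ is $\theta$-Lipschitz. In particular,
\begin{equation}\label{eq:cvx}
\Psi_S((1-\eps)Z_1+\eps Z_2)\le\Psi_S(Z_1)+\eps\Psi(Z_2).
\end{equation}

Let $W$ be a Haar matrix independent of $U$. For $z\in\Lambda_M$ put $Z_z=(z^\downarrow)^W$, where $z^\downarrow$ is the decreasing rearrangement of $z$. There are at most $n^{C_\eps\ell^3}$ distinct matrices $Z_z$. Outside negligible events,
\begin{equation}\label{eq:Zz}
|z_\circ|^2-C\eps|z|^2-CA\le\Psi(Z_z)\le CM^2n .
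\end{equation}
Hence $\|\nabla\Psi(Z_z)\|_F\le CM\theta\sqrt n=CM\gamma\sqrt N$. Condition on $W$ and apply Lemma \ref{lem:diag}(iii) to each normalized gradient, with $T=\ell^{9/2}$. The total failure probability is at most $Cn^{C_\eps\ell^3-c\ell^{7/2}}\le n^{-4}$. Since $CM\gamma T\le\eps$, we obtain $|\ip{\nabla\Psi(Z_z)}{p^U}|\le\eps\nu(p)$ for all $p$. By convexity,
\begin{equation}\label{eq:indep}
\Psi_S(Z_z)=\Psi(Z_z)\qquad\text{for all $S$ and all }z\in\Lambda_M .
\end{equation}

\emph{Step 3: coupling.} Fix a pair $(S,z)$ with $z\in\Lambda_M$. Label the columns $w_i$ of $W$ so that $Z_z=\sum_iz_iw_iw_i^*$. Let $P$ be the orthogonal projection onto the span of $u_S$ and $w_S$. Choose $R$ uniformly among the unitary matrices that fix $\ker P$ pointwise and send $w_i$ to $u_i$ for each $i\in S$. This choice uses only $u_S$, $w_S$ and fresh randomness. Let $U'$ have columns $Rw_i$. Given $(u_S,w_S,R)$, the vectors $(w_i)_{i\notin S}$ form a Haar basis of the complement of $w_S$. Thus $U'$ and $U$ have the same law given $u_S$.

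Put
\[
D=Z_z-z^{U'}=(I-R)Z_z+RZ_z(I-R^*).
\]
Then $\|D\|\le2M$, $\operatorname{rank}D\le4|S|$ and $\|D\|_F\le4\|PZ_z\|_F$. Given $u_S$ and $w_S$, the variable $\|PZ_z\|_F$ is $2M$-Lipschitz in the remaining $w_i$. Because $z$ vanishes on $S$, its mean square is at most $|z|^2|S|/(n-|S|)\le2\eps^2Q$. As $n\ge\gamma^{-2}\ge\ell^{16}$, \eqref{eq:conc} shows that $\|D\|_F\le C\eps\sqrt Q$ outside a negligible event. In that case the vector $d$ of eigenvalues of $D/\eps$ satisfies
\[
|d|_\infty\le L,\qquad|d|^2\le CQ,\qquad|d|_1\le2\sqrt{|S|}\,|d|\le CQ ,
\]
so $\psi(d)\le CQ$ by \eqref{eq:upper}.

For each fixed unitary $O$, the map $(U,W,R)\mapsto(OU,OW,ORO^*)$ preserves the joint law. Hence, given $d$, the matrix $D/\eps$ is uniform on its unitary orbit. By \eqref{eq:Psiconc}, $\Psi(D/\eps)\le CQ$ outside a negligible event.

Put $\lambda=1/(1-\eps)$. From \eqref{eq:cvx}, \eqref{eq:indep} and \eqref{eq:Zz},
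\[
\Psi_S(\lambda z^{U'})\ge\Psi_S(Z_z)-\eps\Psi(D/\eps)\ge|z_\circ|^2-C\eps Q-CA .
\]
Given $u_S$, the function $\Psi_S$ is fixed. By the conditional form of \eqref{eq:conc}, both $\sqrt{\Psi_S(\lambda z^{U})}$ and $\sqrt{\Psi_S(\lambda z^{U'})}$ are within $\eps\sqrt Q/2$ of their common conditional mean, outside negligible events. Consequently, simultaneously for all pairs with $z\in\Lambda_M$,
\begin{equation}\label{eq:lattice}
\Psi_S(\lambda z^U)\ge|z_\circ|^2-C\eps Q-CA .
\end{equation}

\emph{Step 4: arbitrary vectors.} Given $x$, let $S$ be the support of $x''$. Then $|S|\le|x|_1/M\le\eps^2n$. Obtain $z\in\Lambda_M$ by rounding $(1-\eps)^2x'$ toward zero. We can write
\[
\lambda z=(1-\eps)x'+\eps p,\qquad|p_i|\le\min\{2\eps,|x_i|/\eps\}.
\]
So $\Psi(p^U)\le C(|x|_1+A)$ by \eqref{eq:upper}. The definition of $\Psi_S$ and \eqref{eq:cvx} give
\[
\Psi(x^U)+\eps\nu(x)\ge\Psi_S((x')^U)\ge\Psi_S(\lambda z^U)-C\eps(|x|_1+A).
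\]
Finally, $|z|\le|x'|$ and $|z-x'|\le2\eps|x'|+\eps\sqrt{|x|_1}$. Hence $|z_\circ|^2\ge|x'_\circ|^2-C\eps(|x'|^2+|x|_1)$, and \eqref{eq:lattice} gives the lemma.
\end{proof}

\subsection{Behavior of the large entries}

\begin{proof}[Proof of Lemma \ref{lem:step}, part 2)]
Work on the event of Lemma \ref{lem:small}. Consider first vectors in the convex set
\[
\mathcal R=\{x\text{ centered}:\ |x|_1\le10n,\ \|x\|_{L^{4/3}}\le e^\ell\},
\]
on which $\nu\le11n$. We claim that
\begin{equation}\label{eq:large}
|x''|_1\le C\ell^{-2}\big(\Psi(x^U)+n\big)\qquad\text{for }x\in\mathcal R .
\end{equation}
For an integer $1\le j\le10\ell$, let $m_j$ be the sum of those $|x_i|$ that lie in $(2^{j-1}M,2^jM]$. Since $|p_\circ|^2\ge|p|^2-|p|_1^2/n$ for every $p$, convexity and Lemma \ref{lem:small} applied to $2^{-j}x$ give
\[
\Psi(x^U)\ge2^j\Psi(2^{-j}x^U)\ge\tfrac14Mm_j-Cn-C2^jA\ge\tfrac14Mm_j-Cn-C2^jA_0 .
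\]
If $\ell\le\frac1{10}\log n$, then $2^jA_0\le C_\eps n^{0.7}\log^4n\le n$. If $\ell>\frac1{10}\log n$ and $m_j>0$, then $2^j\le2m_j/M$, so $C2^jA_0\le C_\eps\ell m_j\le Mm_j/8$. In all cases $m_j\le C(\Psi(x^U)+n)/M$. The remaining entries of $x''$ exceed $e^{6\ell}$ in modulus, so their moduli sum to at most $e^{-2\ell}\sum_i|x_i|^{4/3}\le ne^{-2\ell/3}$. Summing over $j$ proves \eqref{eq:large}.

Next we bound $v$. By Lemma \ref{lem:diag}(i), $|v|_\infty\le C\log n$ except with probability $Cn^{-4}$. Part (ii), applied to $\min(t^2,C^2\log^2n)$, then gives $|v|^2\le(1+2\eps)n$. Part (iii) with $T=C\ell$, together with \eqref{eq:large}, gives
\[
2|\ip v{x''}|\le C\ell^{-1}(\Psi(x^U)+n)+2e^{-\ell}n\le\eps(\Psi(x^U)+n)\qquad\text{for }x\in\mathcal R .
\]
These bounds fail with total probability at most $C_\eps n^{-4}$.

Put $a=|x'_\circ|$, so that $|x'|^2\le a^2+100n$. Since $v$ is centered, Lemma \ref{lem:small} yields
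\begin{equation}\label{eq:q}
q(x)\le2|v|a+\eps n-(1-\eps)\Psi(x^U)\le2|v|a-(1-C\eps)a^2+C\eps n\le(1+C\eps)n
\end{equation}
on $\mathcal R$. If $q(x)\ge0$, the same inequalities force $a\le3\sqrt n$ and $\Psi(x^U)\le Cn$. As $x$ is centered, \eqref{eq:large} then gives $|x|_1\le\sqrt n\,a+2|x''|_1<10n$. Thus $q<0$ on the part of $\mathcal R$ where $|x|_1=10n$.

A centered vector outside $\mathcal R$ has the form $sx$, where $s>1$ and $x\in\mathcal R$ attains one of the two bounds defining $\mathcal R$. Concavity and $q(0)=0$ give $q(sx)\le sq(x)$. If $|x|_1=10n$, this is negative. Otherwise $\|x\|_{L^{4/3}}=e^\ell$. This cannot happen when $\ell=\log n$, since $\|x\|_{L^{4/3}}\le10n^{1/4}$. So the hypothesis on $\alpha$ applies, and
\[
q(sx)\le2sn\le\alpha\theta^2\|sx\|_{L^{4/3}}^2 .
\]
By \eqref{eq:Delta} and \eqref{eq:q}, $\Delta\le(1+C\eps)n$. The reduction in Section \ref{sec:setup} completes the proof.
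\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cone}(b)]
Apply part 2) of Lemma \ref{lem:step} to the bases in turn, with $\ell=\log n$ and $\alpha=0$. After $j\le r$ steps the statistical dimension is at least $\delta(\cK)-(1+\eps)jn\ge n\log^{16}n$. So the lemma continues to apply, and the final cone is nonzero. There are at most $n$ steps, which gives the probability bound.
\end{proof}

\subsection{The size of an exact certificate}

When $k$ is very small compared with $n$, we need a positive penalty $\alpha$. The next lemma shows that an exact certificate would incur only a small penalty. Inequality \eqref{eq:kashin} below comes from the usual passage from restricted isometry to a Kashin-type bound on a kernel \cite{KT}.

\begin{lemma}\label{lem:apriori}
Let $\dim V\ge10$ and $C\le r\le n^{1/50}$. With probability at least $1-C/n$, the following holds. If $y_1,\dots,y_r$ are centered and $Y=I+\sum_jy_j^{U_j}$ satisfies $Y\succeq0$ and $YV=0$, then $\sum_j\|y_j\|_{L^{4/3}}\le Cr^6$.
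\end{lemma}

\begin{proof}
Write $Y=\cA^*(b)$, where $b=(b_j)_{j\le r}\in\R^{rn}$ and $b_j=y_j+r^{-1}\mathbf 1$.

Put $s=\lfloor n/r^3\rfloor$. For $j\ne l$ and fixed unit vectors $p,p'$, concentration on the sphere gives $\Prob(|\ip{U_jp}{U_lp'}|>1/(4r))\le Ce^{-cn/r^2}$. Taking a $1/4$-net on each support of size $s$ produces at most $\exp(Cnr^{-3}\log r)$ vectors. So, with probability at least $1-C/n$,
\[
|\ip{U_jp}{U_lp'}|\le|p||p'|/(2r)\qquad\text{for all $j\ne l$ and all $s$-sparse }p,p' .
\]
Let $w\in\F^{rn}$ satisfy $\sum_jU_jw_j=0$, and let $p$ keep its $s$ largest entries in modulus. Then
\[
\tfrac12|p|^2\le\Big|\sum_jU_jp_j\Big|^2=\Big|\sum_jU_j(w-p)_j\Big|^2\le r|w-p|^2,\qquad|w-p|^2\le|w|_1^2/s .
\]
Hence
\begin{equation}\label{eq:kashin}
\|w\|_{L^2}\le Cr^{5/2}\|w\|_{L^1}.
\end{equation}

Let $V_0$ be a matrix with ten orthonormal columns in $V$. Let $g\in\R^{rn}$ list the lengths of the rows of the matrices $\sqrt n\,U_j^*V_0$. We may write $U_j^*V_0=\Xi_j(\Xi_j^*\Xi_j)^{-1/2}$ with independent standard Gaussian matrices $\Xi_j$. Except with probability $Cre^{-cn}$, each entry of $g$ is then within a factor two of the length of the corresponding Gaussian row. These lengths are independent and have finite moments of orders $16$ and $-8$. By Chebyshev's inequality, $\|g\|_{L^8}\le C$ and $\|1/g\|_{L^4}\le C$ with probability at least $1-C/n$.

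Apply \eqref{eq:kashin} to each column of the identity $\sum_jU_j\operatorname{diag}(b_j)U_j^*V_0=YV_0=0$. For the entrywise product $bg$, this gives $\|bg\|_{L^2}\le Cr^{5/2}\|bg\|_{L^1}$. By H\"older's inequality,
\[
\|b\|_{L^{4/3}}\le C\|bg\|_{L^2}\le Cr^{5/2}\|b\|_{L^{8/7}}\le Cr^{5/2}\|b\|_{L^1}^{1/2}\|b\|_{L^{4/3}}^{1/2},
\]
that is,
\begin{equation}\label{eq:rev}
\|b\|_{L^{4/3}}\le Cr^5\|b\|_{L^1}.
\end{equation}

It remains to bound $\|b\|_{L^1}$. For $j\ne l$, let $T_{jl}p=\cA_{U_j}((p_\circ)^{U_l})$. This map is centering followed by a doubly stochastic matrix, so its norm on $L^1$ is at most $2$. For sign vectors $p,p'$, the variable $n^{-1}\ip{p'}{T_{jl}p}$ has mean zero and is $2n^{-1/2}$-Lipschitz in $U_j$. By \eqref{eq:conc} and a union bound, all the $T_{jl}$ have norm at most $Cn^{-1/2}$ from $L^\infty$ to $L^1$, except with probability $Ce^{-n}$. By interpolation, their norms from $L^{4/3}$ to $L^1$ are at most $Cn^{-1/8}$.

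The vector $\cA_{U_j}(Y)=\mathbf 1+y_j+\sum_{l\ne j}T_{jl}b_l$ is nonnegative with average one. Therefore
\[
\|b\|_{L^1}\le3+Crn^{-1/8}\|b\|_{L^{4/3}}\le3+Cr^6n^{-1/8}\|b\|_{L^1}\le3+\tfrac12\|b\|_{L^1}.
\]
So $\|b\|_{L^1}\le6$, and \eqref{eq:rev} gives the result.
\end{proof}

\subsection{Failure below the threshold}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
The hypothesis forces $k$ to be large in terms of $\eps$. It suffices to find a nonzero $H\in\ker\cA$ with $H_\perp\succ0$, the last condition being empty if $k=n$. Taking a Schur complement then shows that $X_0+tH\succ0$ for small $t>0$.

Consider the closed convex cone
\[
\cK'=\Big\{H\in\cH:\ H_\perp\succeq\eps\frac{\sqrt k}{n}\|H\|_F\,I\Big\}\subset\cK_V,\qquad\delta'=\delta(\cK').
\]
Let $H_0=\sqrt k\,(I/n-P_V/k)$, where $P_V$ is the projection onto $V$. Then $\|H_0\|_F\le1$, and $H+2\eps H_0\in\cK'$ for each unit $H\in\cK_V$. Hence
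\[
\|\Pi_{\cK_V}G\|_F\le(1+2\eps)\|\Pi_{\cK'}G\|_F+2\eps|\ip G{H_0}| ,
\]
and Lemma \ref{lem:sdim} gives $\delta'\ge(1-C\eps)nr_*$. Discarding bases enlarges the kernel, so it is enough to treat $r=\lfloor(1-2\eps)\delta'/n\rfloor$. Note that $k/4\le r\le\delta'/n\le7k$.

If $\log^2k>\log n$, then $C_\eps\log^{16}n\le C_\eps\log^{32}k\le\eps\delta'/n$. Theorem \ref{thm:cone}(b), applied to $\cK'$, provides $H$.

Suppose instead that $\ell:=\log^2k\le\log n$. Then $r\le7k\le n^{1/50}$, so we may work on the event of Lemma \ref{lem:apriori}. Put $\alpha=e^{-\ell}$, $F_0=F_{\cK'}$ and $F_j=(F_{j-1})_{U_j,\alpha}$. Since $k$ is large, $\eps\delta'\ge\ell^{16}n$ and $\alpha\ge4e^{-2\ell}\delta'/n$. Part 2) of Lemma \ref{lem:step} therefore applies inductively. Except with probability $C_\eps n^{-3}$, it gives
\begin{equation}\label{eq:left}
\delta(F_r)\ge\delta'-(1+\eps)rn\ge\eps\delta' .
\end{equation}

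Assume that $\ker\cA$ misses the open convex cone of Hermitian matrices with $H_\perp\succ0$. By separation, the range of $\cA^*$ contains a nonzero $Y$ with $Y\succeq0$ and $YV=0$. Scale it to have trace $n$, so that $Y=I+\sum_jy_j^{U_j}$ with centered $y_j$. Every unit $H\in\cK'$ satisfies $\ip YH\ge\eps\sqrt k$. Hence $F_0(G-tY)=0$ for $t=\sqrt{F_0(G)}/(\eps\sqrt k)$. Using the vectors $-ty_j$ in the infima that define $F_r$, and then Lemma \ref{lem:apriori}, we get
\[
F_r(G)\le\alpha t^2\sum_j\|y_j\|_{L^{4/3}}^2\le C\eps^{-2}k^{11}e^{-\log^2k}F_0(G)\qquad\text{for every }G .
\]
For large $k$, taking expectations contradicts \eqref{eq:left}. So the required $H$ exists.
\end{proof}

\section{Discussion}\label{sec:disc}

We have determined, to leading order as $k\to\infty$, how many Haar bases identify a fixed state of rank $k$ among all states. This can be compared with results around Wright's conjecture. Four generic complex bases distinguish pure states from one another \cite{MV}, and $4k$ generic bases distinguish states of rank at most $k$ from one another \cite{KW}. For $1\ll k\ll n$, Theorem \ref{thm:main} shows that between $4k$ and $(6-o(1))k$ Haar bases, the data determine the state among states of rank at most $k$, yet are also reproduced exactly by a state of full rank.

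The logarithm in Theorem \ref{thm:cone}(b) cannot be removed, although we have not optimized its exponent. Let $\cK$ be generated by the matrices
\[
e_1e_1^*-\frac In+\frac{\log n}{4n}B,\qquad B\in\cH,\quad\|B\|\le1 .
\]
These have bounded Frobenius norm, and choosing $B$ to be half the traceless part of $\operatorname{sign}(G)$ shows that $\delta(\cK)\ge cn\log^2n$. With probability tending to one, a Haar basis contains a vector $u_i$ with $|\ip{u_i}{e_1}|^2\ge\log n/(2n)$. Then $u_i^*Hu_i>0$ for all nonzero $H\in\cK$, so one basis already gives $\cK\cap\ker\cA=\{0\}$.

Our argument does not give the exact number of bases for a fixed rank such as $k=1$, nor the best constant for simultaneous recovery of all states in Corollary \ref{cor:unif}.

\end{document}
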